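\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\title{HARFE without Chaining: A Level-Set Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

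\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Saha, Schaeffer, and Tran for the hard-ridge random feature expansion (HARFE). The difficult part of that theorem is a restricted isometry estimate with a number of samples nearly linear in the sparsity. We obtain it by comparing the empirical and true measures of one level set at a time and integrating over the level. Approximations at different levels are never compared or combined, and the argument uses no chaining, symmetrization, or concentration inequality for suprema. Hoeffding's inequality is the strongest result quoted. The hypotheses, the probability, and the error bound are those of the original theorem, and every value of the ridge parameter is covered.
\end{abstract}

\section{Introduction}

Random feature models approximate a function by a linear combination of nonlinear features whose weights are sampled once and then frozen \cite{RR}. When there are many more features than data points, it is natural to look for a sparse combination \cite{HSSTTW}. In \cite{HARFE}, Saha, Schaeffer, and Tran introduced HARFE, which finds one by applying hard thresholding pursuit (HTP) \cite{Foucart} to a ridge regression problem. Their main result \cite[Theorem 3.1]{HARFE} shows that the iterates approach any coefficient vector geometrically, up to errors caused by noise, the ridge term, and lack of sparsity.

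The proof in \cite{HARFE} is a reduction to two other theorems: the convergence theorem for HTP \cite[Theorem 6.20]{FR} and the restricted isometry property (RIP) of random feature matrices \cite[Theorem 4.3]{CS}. Most of the work lies in the second, which is an estimate of Rudelson--Vershynin type \cite{RV}. The standard route to such estimates combines symmetrization, Dudley's inequality, two covering number bounds, and a Bernstein inequality for suprema of empirical processes \cite[Chapter 12]{FR}.

Other routes to the RIP of bounded systems are known. The simplest that we know, and the closest to ours, is that of Haviv and Regev \cite[Section 3]{HR}, which follows work of Bourgain \cite{Bourgain}. It assigns to each vector a sequence of approximants at geometric scales and partitions the rows by the first scale at which an approximant is large. It then truncates the pieces, counts tuples of approximants across scales, and accounts for the rows on which some scale fails. The result is stated for a finite sample space and a particular failure probability. In \cite{BDJR}, these ideas were developed through generic chaining to cover general distributions and arbitrary confidence levels, both of which are needed here. In \cite{BIK}, the sharper count $s\log(2s)\log(2eN/s)$ was obtained for finite orthogonal transforms with entries of equal modulus. That proof also makes threshold comparisons with a margin. It carries an entropic descent procedure from each level to the next and counts its corrections using a second sample.

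\subsection{Contributions}

\begin{itemize}
\item We prove \cite[Theorem 3.1]{HARFE} in full (Theorem~\ref{thm:main}) without quoting any result on the RIP or on HTP. The three auxiliary results are proved in Appendix~\ref{app:key}.
\item The simplification is Lemma~\ref{lem:level}, which replaces the multiscale constructions above by one inequality at a fixed level and one integral. There is no grid of scales, partition of the rows, or counting across scales. The order of the sample size agrees with \cite{HR,BDJR}, so our contribution is the proof rather than the rate.
\item The argument in \cite{HARFE} invokes \cite{CS} with the parameter $(1+\lambda)/(6\sqrt3)$, which must be less than one. It therefore applies only when $\lambda<6\sqrt3-1\approx 9.4$. Our proof covers all $\lambda\ge0$. An optional supplement (Appendix~\ref{app:large}) shows that the constants can even be taken to be absolute on this whole range.
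\end{itemize}

The ingredients are classical. Approximation by random averages is Maurey's method \cite{Pisier}. Its use at a single threshold comes from the margin bound of Schapire, Freund, Bartlett, and Lee \cite{SFBL}, and the reduction of a real-valued loss to its level sets is standard in learning theory \cite{Vapnik}. Matching the accuracy of the approximation to the size of the function is the idea of \cite{Bourgain,HR}. The second moment bound on the expected Gram matrix follows \cite{CS}. The deterministic estimates for HTP are those of \cite{BD,Foucart,FR}, shortened by allowing cruder constants.

\section{Problem Statement and Algorithm}

We write $[N]=\{1,\dots,N\}$ and call a vector $s$-sparse when its support has at most $s$ elements. For $T\subseteq[N]$, the vector $\z_T$ agrees with $\z$ on $T$ and vanishes elsewhere, and $\B_T$ consists of the columns of $\B$ indexed by $T$. The $\ell^1$ distance from $\bc$ to the $s$-sparse vectors is $\kappa_{1,s}(\bc)$. The restricted isometry constant is
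\[
\delta_s(\B)=\max_{\z\ s\text{-sparse},\ \|\z\|_2=1}\big|\|\B\z\|_2^2-1\big|
=\max_{|T|\le s}\|\B_T^*\B_T-\I\|_{2\to2}.
\]
For a measure $\nu$ we abbreviate $\int g\,d\nu$ to $\nu g$. Logarithms are natural.

The data $\x_1,\dots,\x_m\sim P=\mathcal N(\mathbf 0,\gamma^2\I_d)$ and the weights $\bom_1,\dots,\bom_N\sim\mathcal N(\mathbf 0,\sigma^2\I_d)$ are all independent, and $P_m$ is the empirical measure of the data. The features are $\phi_j(\x)=\exp(i\langle\x,\bom_j\rangle)$, and $\A\in\C^{m\times N}$ has entries $\phi_j(\x_k)$. Given $\y\in\C^m$ and $\lambda\ge0$, set
\[
\Lambda=1+\lambda,\qquad
\B=\frac1{\sqrt{m\Lambda}}\begin{bmatrix}\A\\ \sqrt{m\lambda}\,\I_N\end{bmatrix},\qquad
\bb=\frac1{\sqrt{m\Lambda}}\begin{bmatrix}\y\\ \mathbf 0\end{bmatrix}.
\]
The normalized ridge objective is then
\begin{equation}\label{eq:objective}
\|\bb-\B\z\|_2^2=\frac{m^{-1}\|\y-\A\z\|_2^2+\lambda\|\z\|_2^2}{1+\lambda}.
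\end{equation}
HARFE with sparsity $2s$ starts from $\bc^0=\mathbf 0$ and repeats
\begin{equation}\label{eq:harfe}
\begin{split}
S^{n+1}&=\{\text{indices of the $2s$ entries of }\bc^n+\B^*(\bb-\B\bc^n)\text{ of largest modulus}\},\\
\bc^{n+1}&\in\operatorname{argmin}\{\|\bb-\B\z\|_2:\ \supp\z\subseteq S^{n+1}\}.
\end{split}
\end{equation}
Ties are broken arbitrarily, and $S^{n+1}=[N]$ if $2s>N$. As in the proof in \cite{HARFE}, the unit step size refers to the normalized matrix $\B$. In the unnormalized update $(1-m\mu\lambda)\bc^n+\mu\A^*(\y-\A\bc^n)$, it corresponds to $\mu=1/(m\Lambda)$.

\section{Theoretical Discussion}

The following is \cite[Theorem 3.1]{HARFE}. There, $\beta\in(0,1)$ and $D_1,D_2>0$ are asserted to depend only on $\delta_{6s}(\B)$. We make this dependence explicit.

\begin{theorem}[Convergence of HARFE]\label{thm:main}
There are universal constants $C_1,C_2>0$ with the following property. Let $\lambda\ge0$, $s\in[N]$, and $\delta\in(0,1)$ satisfy
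\begin{gather}
m\ge C_1(1+\lambda)^{-2}\,s\log(\delta^{-1}),\tag{H1}\label{H1}\\
\frac{m}{\log(3m)}\ge C_2(1+\lambda)^{-1}\,s\log^2(6s)\log\Big(\frac{N}{9\log(2m)}+3\Big),\tag{H2}\label{H2}\\
\frac{\sqrt\delta}{6\sqrt3}\,(1+\lambda)\,(4\gamma^2\sigma^2+1)^{d/4}\ge N.\tag{H3}\label{H3}
\end{gather}
Then, on an event of probability at least $1-2\delta$, the iterates \eqref{eq:harfe} for $\y=\A\bc+\be$ obey
\[
\|\bc^n-\bc\|_2\le2\beta^n\|\bc\|_2+\frac{D_1}{\sqrt s}\,\kappa_{1,s}(\bc)
+D_2\sqrt{\frac{m^{-1}\|\y-\A\bc\|_2^2+\lambda\|\bc\|_2^2}{1+\lambda}}
\]
simultaneously for all $\bc\in\C^N$, $\be\in\C^m$, and $n\ge0$, with $\beta=\frac12$ and $D_1=D_2=11\sqrt{1+\delta_{6s}(\B)}$.
\end{theorem}

\begin{proof}
Write $K=\sqrt{1+\delta_{6s}(\B)}$, $\kappa=\kappa_{1,s}(\bc)/\sqrt s$, and $\rho=\|\bb-\B\bc\|_2$. By \eqref{eq:objective}, $\rho$ is the square root that multiplies $D_2$. Sort the entries of $\bc$ by decreasing modulus and split the indices into consecutive blocks $T_0,T_1,\dots$ of size $s$, the last possibly shorter. Then $\|\bc_{T_j}\|_2\le\|\bc_{T_{j-1}}\|_1/\sqrt s$, so $\sum_{j\ge2}\|\bc_{T_j}\|_2\le\kappa$. Hence the $2s$-sparse vector $\bv=\bc_{T_0\cup T_1}$ satisfies
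\begin{equation}\label{eq:tail}
\|\bc-\bv\|_2\le\kappa,\qquad \|\bb-\B\bv\|_2\le\rho+K\kappa.
\end{equation}

Next we simplify the hypotheses. Both $t_1=\log(3m)$ and $t_2=\log\big(\frac N{9\log(2m)}+3\big)$ exceed one, and $4N\le36\log(2m)e^{t_2}\le12e^{t_1+t_2}$. Thus $\log(4N)\le5t_1t_2$, and \eqref{H1} and \eqref{H2} give
\begin{equation}\label{eq:r}
\frac{m\Lambda}s\ge\frac{C_1}{\Lambda}\log(\delta^{-1}),\qquad
\frac{m\Lambda}s\ge\frac{C_2}5L,\qquad\text{where } L=\log^2(6s)\log(4N).
\end{equation}

Suppose that $\lambda\le10$. Take $C_1\ge11C_0$ and $C_2\ge5C_0$, with $C_0$ from Theorem~\ref{thm:rip}. By \eqref{eq:r} and that theorem, $\delta_{6s}(\B)\le\frac15$ with probability at least $1-2\delta$. On this event, iterating Lemma~\ref{lem:htp} gives $\|\bc^n-\bv\|_2\le2^{-n}\|\bv\|_2+10\|\bb-\B\bv\|_2$. By \eqref{eq:tail},
\[
\|\bc^n-\bc\|_2\le2^{-n}\|\bc\|_2+11K\kappa+10\rho.
\]

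Suppose that $\lambda>10$. The ridge rows alone give $\|\z\|_2\le2\|\B\z\|_2$ for every $\z$, and also $\|\bv\|_2\le\|\bc\|_2\le2\rho$. Since $\mathbf 0$ is admissible in \eqref{eq:harfe}, we have $\|\bb-\B\bc^n\|_2\le\|\bb\|_2$. Therefore, for every realization of $\A$,
\[
\|\bc^n-\bc\|_2\le2(\|\bb\|_2+\rho)\le2\big(\|\bb-\B\bv\|_2+K\|\bv\|_2+\rho\big)\le2K\kappa+8K\rho.\qedhere
\]
\end{proof}

The idea behind Theorem~\ref{thm:rip} is as follows. After scaling, a sparse expansion is a convex combination $f$ of $4N$ functions bounded by one. For $\lambda\le10$ we must compare $P_m|f|^2$ with $P|f|^2$ up to a small multiple of $1/s$. For either measure,
\[
\nu|f|^2=\int_0^1\nu(|f|>\sqrt u)\,du,
\]
and levels $u$ much smaller than $1/s$ can be ignored. A random average of about $u^{-1}\log s$ of the functions suffices to tell, up to a small margin, whether $|f(\x)|$ exceeds $\sqrt u$. A union bound over these averages costs about $u^{-1}\log s\log N/m$ at level $u$. The integral of this cost is about $\log^2s\log N/m$, which explains the condition $m\gtrsim sL$.

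The normalization of the step in \eqref{eq:harfe} cannot be dropped. To see this, let $\lambda=0$, $s=1$, $m\ge8$, and $\delta_6(\B)\le\frac15$. Take $\be=\mathbf 0$ and $\bc=(1,\tau,\tau,\tau,0,\dots,0)$ with $\tau=4/m$, and run the unnormalized update with $\mu=1$. If $1\in S^n$, the normal equations for $\bh=\bc-\bc^n$ give $\|\bh_{S^n}\|_2\le\frac15\|\bh\|_2$, and so $\|\bh\|_2\le2\tau$. The vector $\bc^n+m\B^*\B\bh$ then has first entry of modulus at most $2$, and two other entries of modulus at least $\frac35m\tau>2$. Thus $1\notin S^{n+1}$. The error is at least one infinitely often, although $\kappa_{1,1}(\bc)=12/m$.

\section{Summary}

We proved the convergence theorem for HARFE under its original hypotheses. The probabilistic part consists of a second moment bound in the weights and a comparison of level sets in the data. Since the levels interact only through an integral, the multiscale bookkeeping of earlier proofs is not needed. We did not optimize the universal constants, and we did not revisit the separate risk bound \cite[Theorem 3.2]{HARFE}.

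\appendix
\section{Key Results}\label{app:key}

We use Hoeffding's inequality \cite{Hoeffding} in the following form: the average of $k$ independent random variables with values in $[-1,1]$ differs from its mean by more than $t$ with probability at most $2e^{-kt^2/2}$. We also use the binomial moment generating function. For a fixed measurable set $E$ and any real $t$,
\begin{equation}\label{eq:binomial}
\E\,e^{tmP_m(E)}=\big(1+(e^t-1)P(E)\big)^m\le\exp\big((e^t-1)\,mP(E)\big).
\end{equation}
Condition \eqref{eq:oneset} below will always be an instance of \eqref{eq:binomial}. In the next lemma, $P$ may be any probability measure.

\begin{lemma}[Comparison by level sets]\label{lem:level}
Let $\mathcal H$ be a fixed set of at most $M$ measurable complex functions of modulus at most one. Let $(\nu,\nu')$ be $(P_m,P)$ or $(P,P_m)$, and let $\theta>0$ and $a\ge1$ satisfy
\begin{equation}\label{eq:oneset}
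\E\exp\big(\theta m[\nu(E)-a\nu'(E)]\big)\le1\quad\text{for each fixed measurable set }E.
\end{equation}
Let $\epsilon,\eta,\delta\in(0,1)$ satisfy
\begin{equation}\label{eq:size}
\theta m\eta\ge5\epsilon^{-2}\log(4a/\eta)\log(1/\eta)\log M+\log(\delta^{-1}).
\end{equation}
Then, with probability at least $1-\delta$, every $f\in\conv\mathcal H$ satisfies
\begin{equation}\label{eq:level}
\frac{\nu|f|^2}{(1+\epsilon)^2}
\le a\int_\eta^1\nu'\big(|f|>(1-\epsilon)\sqrt u\big)\,du+4\eta
\le\frac{a\,\nu'|f|^2}{(1-\epsilon)^2}+4\eta.
\end{equation}
\end{lemma}

\begin{proof}
For $u\in[\eta,1]$ define
\[
k(u)=\Big\lceil\frac{4\log(4a/\eta)}{\epsilon^2u}\Big\rceil\le\frac{5\log(4a/\eta)}{\epsilon^2u},
\qquad
Z(u)=\max_g\big[\nu(|g|>\sqrt u)-a\nu'(|g|>\sqrt u)\big],
\]
where $g$ runs over the averages of $k(u)$ elements of $\mathcal H$, with repetitions allowed. There are at most $M^{k(u)}$ such averages. Put $Y(u)=\theta mZ(u)-k(u)\log M$ on $[\eta,1]$ and $Y(u)=0$ on $[0,\eta)$. Bounding a maximum of exponentials by their sum, \eqref{eq:oneset} gives $\E e^{Y(u)}\le1$. By Jensen's inequality,
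\[
\E\exp\int_0^1Y(u)\,du\le\int_0^1\E e^{Y(u)}\,du\le1.
\]
By Markov's inequality, $\int_0^1Y(u)\,du\le\log(\delta^{-1})$ with probability at least $1-\delta$. On this event, \eqref{eq:size} gives
\begin{equation}\label{eq:Z}
\int_\eta^1Z(u)\,du\le\frac1{\theta m}\Big(\log M\int_\eta^1k(u)\,du+\log(\delta^{-1})\Big)\le\eta.
\end{equation}

Fix a sample satisfying \eqref{eq:Z}, a function $f\in\conv\mathcal H$, and a level $u\in[\eta,1]$. Write $f$ as the mean of a probability distribution on $\mathcal H$, and let $g$ be the average of $k(u)$ independent draws from it. At each point $\x$, Hoeffding's inequality for the real and imaginary parts gives
\[
\mathbb P_g\big(|g(\x)-f(\x)|>\epsilon\sqrt u\big)\le4e^{-k(u)\epsilon^2u/4}\le\eta/a.
\]
Consequently,
\[
\mathbf 1\big\{|f(\x)|>(1+\epsilon)\sqrt u\big\}-\frac\eta a
\ \le\ \mathbb P_g\big(|g(\x)|>\sqrt u\big)\ \le\
\mathbf 1\big\{|f(\x)|>(1-\epsilon)\sqrt u\big\}+\frac\eta a.
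\]
Integrate the left inequality against $\nu$ and the right one against $a\nu'$. Every outcome of $g$ appears in the maximum defining $Z(u)$, so
\[
\nu\big(|f|>(1+\epsilon)\sqrt u\big)\le a\,\nu'\big(|f|>(1-\epsilon)\sqrt u\big)+Z(u)+2\eta.
\]
Now integrate over $u\in[\eta,1]$ and use \eqref{eq:Z}. Since $|f|\le1$, the integral of the left side over all of $[0,1]$ is $\nu|f|^2/(1+\epsilon)^2$, and $[0,\eta]$ contributes at most $\eta$. This proves the first inequality in \eqref{eq:level}. The second follows by extending the integral to $[0,\infty)$.
\end{proof}

\begin{theorem}[Restricted isometry constant]\label{thm:rip}
Let $C_0=10^{13}$ and $L=\log^2(6s)\log(4N)$. If \eqref{H3} holds and $m\Lambda/s\ge C_0\max\{L,\log(\delta^{-1})\}$, then $\delta_{6s}(\B)\le\frac15$ with probability at least $1-2\delta$.
\end{theorem}

\begin{proof}
For a $6s$-sparse unit vector $\z$, put $F=\sum_jz_j\phi_j$. Since $\|\B\z\|_2^2-1=(P_m|F|^2-1)/\Lambda$, we must show that
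\begin{equation}\label{eq:goal}
\big|P_m|F|^2-1\big|\le\Lambda/5\quad\text{for all such }\z.
\end{equation}
We have $|F|^2\le\|\z\|_1^2\le\min\{6s,N\}$, so \eqref{eq:goal} is automatic unless
\begin{equation}\label{eq:wlog}
\Lambda<5\min\{6s,N\},
\end{equation}
which we now assume.

\emph{The weights.} We have $P|F|^2=\z^*\G\z$, where $G_{jl}=\exp(-\gamma^2\|\bom_j-\bom_l\|_2^2/2)$. For $j\ne l$, a Gaussian integral gives $\E G_{jl}^2=(4\gamma^2\sigma^2+1)^{-d/2}$. By \eqref{H3}, the Frobenius norm satisfies $\E\|\G-\I\|_{\mathrm{Fr}}^2\le\delta\Lambda^2/108$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:gram}
\big|P|F|^2-1\big|\le\|\G-\I\|_{\mathrm{Fr}}\le\Lambda/10\quad\text{for all such }\z.
\end{equation}
Fix weights for which this holds. In particular, $P|F|^2\le1.1\Lambda$.

\emph{The data.} Take
\begin{equation}\label{eq:parameters}
\mathcal H=\{\pm\phi_j,\pm i\phi_j:j\in[N]\},\qquad M=4N,\qquad\epsilon=\frac1{200},\qquad\eta=\frac\Lambda{1000s}<0.03.
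\end{equation}
Then $f=F/\sqrt{12s}$ lies in $\conv\mathcal H$, because $\sum_j(|\mathrm{Re}\,z_j|+|\mathrm{Im}\,z_j|)\le\sqrt{12s}$ and $0\in\conv\mathcal H$. Let $\theta=\epsilon$ and $a=1+\epsilon$. Condition \eqref{eq:oneset} holds for both orders of the measures, by \eqref{eq:binomial} and the inequalities
\[
e^\epsilon-1\le\epsilon(1+\epsilon),\qquad e^{-\epsilon(1+\epsilon)}-1\le-\epsilon.
\]
Since $\log(4a/\eta)\le\log(5000s)\le5\log(6s)$, condition \eqref{eq:size} with $\delta/2$ in place of $\delta$ follows from
\[
\frac{\epsilon}{1000}\cdot\frac{m\Lambda}s\ge125\epsilon^{-2}L+\log(2/\delta),
\]
which holds by the choice of $C_0$. Apply Lemma~\ref{lem:level} in both orders. With probability at least $1-\delta$, we get $\nu|f|^2\le1.03\,\nu'|f|^2+5\eta$ for both orders and all $f\in\conv\mathcal H$. Multiplying by $12s$ yields
\[
\big|P_m|F|^2-P|F|^2\big|\le0.03\,P|F|^2+0.06\Lambda\le\Lambda/10.
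\]
Together with \eqref{eq:gram}, this proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}[One step of HTP]\label{lem:htp}
If $\delta_{6s}(\B)\le\frac15$, then for every $2s$-sparse $\bv$ the iterates \eqref{eq:harfe} satisfy
\[
\|\bc^{n+1}-\bv\|_2\le\tfrac12\|\bc^n-\bv\|_2+5\|\bb-\B\bv\|_2.
\]
\end{lemma}

\begin{proof}
Let $\bw=\bb-\B\bv$, $\bu=\bc^n+\B^*(\bb-\B\bc^n)$, $S=S^{n+1}$, and $T=S\cup\supp\bv\cup\supp\bc^n$, so that $|T|\le6s$. The vector $\bu_S$ is a best $2s$-sparse approximation of $\bu_T$, and $\bu-\bv=(\I-\B^*\B)(\bc^n-\bv)+\B^*\bw$. Hence
\[
\|\bu_S-\bv\|_2\le2\|\bu_T-\bv\|_2\le\tfrac25\|\bc^n-\bv\|_2+2\sqrt{6/5}\,\|\bw\|_2.
\]
The least squares step gives $\|\bb-\B\bc^{n+1}\|_2\le\|\bb-\B\bu_S\|_2$. By the triangle inequality,
\[
\sqrt{4/5}\,\|\bc^{n+1}-\bv\|_2\le\|\B(\bc^{n+1}-\bv)\|_2\le\|\B(\bu_S-\bv)\|_2+2\|\bw\|_2\le\sqrt{6/5}\,\|\bu_S-\bv\|_2+2\|\bw\|_2.
\]
Combining the two displays gives the coefficients $\frac25\sqrt{3/2}<\frac12$ and $\frac{22}5\sqrt{5/4}<5$.
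\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Absolute Constants for Large Ridge Parameters}\label{app:large}

This appendix is not used above. The proof of Theorem~\ref{thm:main} shows that $\delta_{6s}(\B)\le\frac15$ when $\lambda\le10$, which includes the whole range covered by the argument in \cite{HARFE}. For larger $\lambda$ the theorem requires no bound on $\delta_{6s}(\B)$, but Lemma~\ref{lem:level} provides one.

\begin{theorem}\label{thm:large}
Let $C_1\ge2000C_0$ and $C_2\ge80C_0$. For every $\lambda\ge0$, conditions \eqref{H1}--\eqref{H3} imply that $\delta_{6s}(\B)\le\frac15$ with probability at least $1-2\delta$. In particular, Theorem~\ref{thm:main} holds with $D_1=D_2=13$.
\end{theorem}

\begin{proof}
Put $r=m\Lambda/s$ and $\ell=\log(\delta^{-1})$. By \eqref{eq:r}, $r\ge16C_0L$. In view of Theorem~\ref{thm:rip} and its proof, we may assume $r<C_0\ell$ and \eqref{eq:wlog}. Let $p=\lceil C_0\ell/r\rceil\le2C_0\ell/r$. Then \eqref{eq:r}, \eqref{H3}, and \eqref{eq:wlog} give
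\[
2\le p\le\Lambda/1000,\qquad N^{8p}\delta\le1,\qquad(4\gamma^2\sigma^2+1)^{-d/2}\le\delta.
\]

Consider the at most $N^{2p}$ vectors $\bal\in\mathbb Z^N$ obtained by adding $p$ standard basis vectors and subtracting $p$ of them, with repetitions allowed. Set
\[
R(\bal)=P\prod_j\phi_j^{\alpha_j}=\exp\Big(-\frac{\gamma^2}2\Big\|\sum_j\alpha_j\bom_j\Big\|_2^2\Big),
\]
and call $\bal$ \emph{bad} if $\bal\ne\mathbf 0$ and $R(\bal)>N^{-p}$. A nonzero $\bal$ has $\|\bal\|_2^2\ge2$, so $\E R(\bal)^2=(1+2\gamma^2\sigma^2\|\bal\|_2^2)^{-d/2}\le\delta$. It is therefore bad with probability at most $N^{2p}\delta$. By independence, two bad vectors with disjoint supports exist with probability at most $N^{8p}\delta^2\le\delta$. Fix weights outside this event. Let $J$ be the support of one bad vector, or the empty set if there is none. Then $|J|\le2p$, and $J$ meets the support of every bad vector.

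For a $6s$-sparse unit vector $\z$, let $F_0=\sum_{j\notin J}z_j\phi_j$. Expand $P|F_0|^{2p}$ as a sum over pairs of $p$-tuples of indices. Pairs that are permutations of each other contribute at most $p!$. No bad vector occurs, so the other pairs contribute at most $N^{-p}\|\z\|_1^{2p}\le1$. Hence $P|F_0|^{2p}\le p^p$. With the parameters \eqref{eq:parameters} and $f=F_0/\sqrt{12s}$, Markov's inequality gives
\[
e^p\int_\eta^1P\big(|f|>(1-\epsilon)\sqrt u\big)\,du
\le\int_\eta^1\Big(\frac p{su}\Big)^pdu\le\int_\eta^1\Big(\frac\eta u\Big)^2du\le\eta.
\]

Apply Lemma~\ref{lem:level} with $(\nu,\nu')=(P_m,P)$, $\theta=p$, and $a=e^p$. Condition \eqref{eq:oneset} follows from \eqref{eq:binomial}, since $e^p-1\le pe^p$. Because $\log(4e^p/\eta)\le p\log(4/\eta)$, the right side of \eqref{eq:size} is at most
\[
125\epsilon^{-2}pL+\ell\le(125\epsilon^{-2}+1)\frac{pr}{C_0}\le\frac{pr}{1000}=\theta m\eta.
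\]
So, with probability at least $1-\delta$, the first inequality in \eqref{eq:level} gives $P_m|f|^2\le6\eta$ for all such $\z$, that is, $P_m|F_0|^2\le0.072\Lambda$. Finally, $F=\sum_jz_j\phi_j$ satisfies $|F-F_0|^2\le|J|\le0.002\Lambda$. Thus $0\le P_m|F|^2\le0.148\Lambda$, which implies \eqref{eq:goal} because $\Lambda\ge5$.
\end{proof}

\end{document}
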